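# EXACT ATTAINMENT FRONTIERS FOR LEARNED SCALAR ANDERSON–RUBIN SCORES AT EVERY IDENTIFICATION STRENGTH

Claude

*Autonomous unpublished manuscript*

A scalar Anderson–Rubin score learned from training data retains only a share of the oracle noncentrality. For $s$-sparse drifts in dimension $p$, the minimax lost share is known up to constants, which leaves the retained share undetermined under weak identification. This paper finds both shares up to a factor $1+o(1)$, for every signal strength and every $2\le s=o(p)$. Below an explicit critical strength, the frontier is given by the expected norm of a diagonal-plus-rank-one random matrix. Above it, the frontier is an explicit scalar formula. With a bounded signal-to-noise ratio $z$, the retained share is asymptotic to $p^{-1}\max\{1+z^2,\ e^{-z^2/(2s)}\cosh(z\sqrt{2\log p/s})\}$. The maximin power of learned scalar tests then exceeds size by only $p^{-1+o(1)}$, against at least order $p^{-1/2}$ for the full-vector test.

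KEYWORDS: weak instruments, score learning, sparsity, exact minimax asymptotics, Anderson–Rubin.
JEL CLASSIFICATION. C12, C26, C55.

## 1. INTRODUCTION

A researcher with many candidate instruments can combine them into one score on a training sample and apply the test of Anderson and Rubin (1949) to the remaining data. The size of this test does not depend on how well the score was learned. Its power does: the noncentrality equals the oracle noncentrality times the squared cosine between the learned direction and the first-stage drift.

Çetin (2026) studies this problem for a training signal $Y\sim N(g,\sigma^2I_p)$, where $g$ has norm $r$ and at most $s$ nonzero entries. Write $A^\star$ for the maximin expected squared cosine, called the attainment. His main theorem states that, for $2\le s\le p/4$,

$$1-A^\star\asymp\min\{1,\eta\},\qquad \eta=\sigma^2s\log(ep/s)/r^2. \tag{1.1}$$

When $\eta$ is large, (1.1) says only that $0\le A^\star\le1-c$. This is the case under weak identification, where $r/\sigma$ is bounded. The result therefore does not reveal how much power survives there, or which score preserves it.

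Theorem 4.1 below gives an explicit quantity $\mathcal F$ such that

$$A^\star/\mathcal F\to1\qquad\text{and}\qquad(1-A^\star)/(1-\mathcal F)\to1 \tag{1.2}$$

along every sequence with $2\le s=o(p)$. There is no restriction on $r/\sigma$, and all transition windows are covered. The second limit supplies the constant in (1.1). The first is the main contribution, since it remains informative when $A^\star$ is as small as $1/p$.

Two ways of using the training data compete. One pools weak evidence from many coordinates, and the other puts all weight on the coordinate that looks strongest. Under weak identification, the optimal choice switches between them when $s$ is of order $\log p$.

Apart from Çetin (2026), the closest work falls into three groups. The first concerns squared-error estimation of sparse means. Donoho, Johnstone, Hoch, and Stern (1992) found the first-order risk, and the factor 2 in Corollary 4.2 is the constant in their result. Guo, Weng, and Maleki (2022) add a norm constraint and give second-order expansions in three separated ranges of signal strength. Squared-error bounds yield lower bounds on $A^\star$, but the two problems differ. The relative gain of the coordinatewise posterior mean can be smaller than $A^\star$ by a power of $p$ (Remark 4.5).

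In the second group, Donoho and Jin (2009) and Ingster, Pouet, and Tsybakov (2009) locate the boundary for successful sparse classification. The former work with the same normalized inner product, for threshold rules and equal nonzero coefficients. The third group establishes all-or-nothing recovery thresholds under sparse priors (Reeves, Xu, and Zadik, 2019, Niles-Weed and Zadik, 2020, Takeuchi, 2026). To my knowledge, none of this work determines a vanishing maximin cosine to relative precision.

Section 2 sets up the experiment, and Section 3 derives two Bayes benchmarks. Section 4 states the frontier and its consequences. Section 5 gives the instrumental-variables realization. All proofs are in Appendix A.

## 2. THE TRAINING EXPERIMENT AND FEASIBLE ATTAINMENT

### 2.1. *Score rules, attainment, and power*

Let $Y\sim N(g,\sigma^2I_p)$ with $g\in\mathcal G=\{g:\|g\|_0\le s,\ \|g\|_2=r\}$. A score rule is a measurable map $\delta:\mathbb R^p\to\mathbb R^p$. Put

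$$A(\beta,g)=\frac{(\beta'g)^2}{\|\beta\|^2\|g\|^2},\qquad A(0,g)=0,\qquad A^\star=\sup_\delta\inf_{g\in\mathcal G}\mathbb E_gA(\delta(Y),g).$$

The minimax normalized noncentrality regret is $1-A^\star$. Let $h_\alpha(q)$ be the power of the level-$\alpha$ $\chi_1^2$ test at noncentrality $q$. If the oracle noncentrality is $q^\star$, the maximin power of learned scalar tests is

$$\mathcal V=\sup_\delta\inf_{g\in\mathcal G}\mathbb E_gh_\alpha\{q^\star A(\delta(Y),g)\}.$$

### 2.2. *Normalization and asymptotics*

Limits are taken along arbitrary sequences $(p,s,r,\sigma)$ with $s\ge1$ and $\epsilon:=s/p\to0$. The relation $x\sim y$ means $x/y\to1$. Let $Z$ be standard normal, with density $\phi$, distribution function $\Phi$, and tail $\bar\Phi=1-\Phi$. Define

$$\mu=\frac r{\sigma\sqrt s},\qquad\lambda=\sqrt{2\log(2/\epsilon)},\qquad\omega_t(\theta)=\Pr(|\theta+Z|>t).$$

Let $b$ solve $\omega_b(0)=1/p$, so that $b=\sqrt{2\log p}+o(1)$. Matrix norms are operator norms.

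## 3. BAYES BENCHMARKS FOR THE FRONTIER

### 3.1. *Flat and one-spike priors*

The flat prior with amplitude $\nu$ gives $g/\sigma$ the values $\pm\nu$, with random signs, on a uniformly drawn support of size $s$. Define

$$\Lambda_\nu(y)=e^{-\nu^2/2}\cosh(\nu y),\qquad\pi_\nu=\frac{\epsilon\Lambda_\nu}{1+\epsilon\Lambda_\nu},\qquad w_\nu(y)=\pi_\nu(y)\tanh(\nu y).$$

For a vector $y$, let $M_\nu(y)$ have diagonal entries $\pi_\nu(y_i)$ and off-diagonal entries $w_\nu(y_i)w_\nu(y_l)$. Up to scale, this would be the posterior second-moment matrix if coordinates were nonzero independently with odds $\epsilon$.

Let $X$ have $p$ independent unit-variance normal coordinates, $s$ with mean $\nu$ and the rest with mean zero. Set

$$B(\nu)=s^{-1}\mathbb E\|M_\nu(X)\|,\qquad j(\nu)=\mathbb Ew_\nu(\nu+Z). \tag{3.1}$$

The amplitude is omitted from the notation when $\nu=\mu$.

The one-spike prior hides $s-1$ coordinates at a critical amplitude and puts the remaining norm on one known coordinate. Let $R_t(x)=x\{1-\omega_t(\sqrt x)\}$, let $\nu_*^2$ maximize $R_\lambda$, and set

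$$K=1-\frac{(s-1)R_\lambda(\nu_*^2)}{s\mu^2}. \tag{3.2}$$

**LEMMA 3.1—Size of the benchmarks:** *Put $t_\nu=(\nu^2+\lambda^2)/(2\nu)$ and $d_\nu=t_\nu-\nu$.*

*(i) $(1-\epsilon)j\le B\le j+1/s$. If $\mu\le\lambda$, then $j\le3e^{-(\lambda-\mu)^2/32}$.*

*(ii) Each $R_t$ has a unique mode, is concave up to it, and decreases after it. Moreover $R_\lambda(\nu_*^2)\sim\lambda^2$, $\phi(\lambda-\nu_*)\sim2/\lambda$, and $\lambda-\nu_*\sim\sqrt{2\log\lambda}$.*

*(iii) If $\liminf\nu/\lambda\ge1$, then $j(\nu)\sim\bar\Phi(d_\nu)$ and $sB(\nu)\le\{1+o(1)\}sj(\nu)+o(1)$. If $\nu\ge\nu_*$, then $B(\nu)\sim j(\nu)\sim\Phi(\nu-\lambda)$.*

*See Appendix A.1.*

### 3.2. *Bayes ceilings on attainment*

**PROPOSITION 3.2—Ceilings from the two priors:**

*(i) If $b-\mu\to\infty$, then $A^\star\le\{1+o(1)\}B$.*

*(ii) If $\mu>\nu_*$, then $A^\star\le\{1+o(1)\}\min\{\Phi(\mu-\lambda),K\}$. If also $s\ge2$, then $1-A^\star\ge\{1-o(1)\}(1-K)$.*

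*See Appendix A.2.*

## 4. THE EXACT SPARSE FRONTIER FOR LEARNED SCORE DIRECTIONS

The main theorem shows that these ceilings can be attained uniformly over $\mathcal G$.

**THEOREM 4.1—Exact frontier for attainment and regret:** *Let $s/p\to0$, with $r/\sigma$ arbitrary, and define*

$$\mathcal F=\begin{cases}B,&\mu\le\nu_*,\\ \min\{\Phi(\mu-\lambda),K\},&\mu>\nu_*.\end{cases}$$

*Then $A^\star\sim\mathcal F$. If $s\ge2$, then also $1-A^\star\sim1-\mathcal F$. See Appendix A.3.*

**COROLLARY 4.2—The constant in the regret rate:** *Let $s\ge2$. If $\limsup\eta<1/2$, then $1-A^\star\sim2(1-1/s)\eta$. If $\liminf\eta>1/2$, then $1-A^\star\to1$. See Appendix A.4.*

The matrix expectation $B$ often reduces to a scalar one. For independent standard normal $Z_1,\dots,Z_p$, put $Z^*=\max_i|Z_i|$ and

$$H=s\,\omega_b(\mu),\qquad V=e^{-\mu^2}\mathbb E[\sinh^2(\mu Z);|Z|\le b],\qquad F=\mathbb E\max\{1+sV,\Lambda(Z^*)\}.$$

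Under the flat prior, $H$ is the expected number of relevant coordinates that exceed the noise level $b$.

**COROLLARY 4.3—Scalar forms of the frontier:** *Let $\mu\le\nu_*$.*

*(i) $A^\star\asymp j+\min\{\omega_b(\mu),1/s\}$.*

*(ii) If $sj\to\infty$, then $A^\star\sim j$.*

*(iii) If $H\to0$, then $A^\star\sim F/p$.*

*See Appendix A.4.*

**COROLLARY 4.4—Attainment and power under weak identification:** *Suppose $z=r/\sigma$ is bounded. Then*

$$A^\star\sim\frac1p\max\Big\{1+z^2,\ e^{-z^2/(2s)}\cosh\Big(z\sqrt{\frac{2\log p}{s}}\Big)\Big\}. \tag{4.1}$$

*If $q^\star$ is bounded away from zero and infinity, then $\mathcal V-\alpha\asymp A^\star=p^{-1+o(1)}$. The level-$\alpha$ $\chi_p^2$ test with noncentrality $q^\star$ has power at least $\alpha+cp^{-1/2}$ for some $c>0$. See Appendix A.4.*

The first term in (4.1) is attained by $\delta(Y)=Y$, and the second by selecting the largest $|Y_i|$. For fixed $z>0$ they cross at $s\sim2z^2\log p/\operatorname{arccosh}^2(1+z^2)$. Above this sparsity level, knowing that the drift is sparse has no first-order value.

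Çetin (2026, Proposition 4.8) contrasts the cost of learning a score with the cost of a many-moment critical value. Corollary 4.4 ranks the two costs under weak identification. Both tests have power tending to $\alpha$, but the full-vector test has the larger worst-case excess power, by a factor of at least $p^{1/2-o(1)}$.

**REMARK 4.5—Direction learning and mean estimation:** Up to a factor $1+o(1)$, $j$ is the fraction of $\|g\|^2$ by which the coordinatewise posterior mean reduces squared error under the flat prior. For fixed $s$ and $\mu=b/3$, we have $j\le\epsilon\sinh(\mu^2)=p^{-7/9+o(1)}$. Corollary 4.3(i) gives $A^\star=p^{-4/9+o(1)}$.

**REMARK 4.6—Scope:** The attaining rules may use $s$ and $r/\sigma$, as the minimax problem in (1.1) permits. Exact constants are not claimed when $s\asymp p$. The statement about $\mathcal V$ is sharp in order only.

## 5. THE FRONTIER IN A BALANCED PLIV DESIGN

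The experiment of Section 2 holds exactly in the balanced partially linear IV design of Çetin (2026, Definition 5.11). Split $N$ observations into folds of sizes $n_{\rm tr}$ and $n_{\inf}$. Let the deterministic instruments $z_i\in\mathbb R^p$ have second-moment matrix $I_p$ in each fold. After removal of known controls, the regressor and the null-restricted residual are

$$x_i=N^{-1/2}z_i'g+v_i,\qquad e_i=\Delta N^{-1/2}z_i'g+u_i.$$

Here $\Delta$ is the departure from the null, and the errors $v_i\sim N(0,\sigma_v^2)$ and $u_i\sim N(0,1)$ are independent across observations.

The training statistic $Y=\sqrt Nn_{\rm tr}^{-1}\sum z_ix_i$ is $N(g,\sigma^2I_p)$ with $\sigma^2=N\sigma_v^2/n_{\rm tr}$. For a unit vector $\beta$, the inference statistic $n_{\inf}^{-1/2}\sum\beta'z_ie_i$ is $N(\Delta\sqrt{n_{\inf}/N}\,\beta'g,1)$. Section 4 therefore applies to scores $\delta(Y)$, with $q^\star=\Delta^2r^2n_{\inf}/N$. Its upper bounds on attainment and power extend to every class containing this design.

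## 6. CONCLUSION

For sparse drifts, both the retained and the lost share of oracle noncentrality have exact asymptotic expressions at all signal strengths. One of two simple priors is always asymptotically least favorable. Under weak identification, the retained share is $p^{-1+o(1)}$, and it is attained either by the unregularized first stage or by a single selected instrument.

## APPENDIX A: PROOFS

Rescale so that $\sigma=1$ and $r^2=s\mu^2$. It suffices to prove each limit along a further subsequence of any given subsequence. We may therefore assume that the quantities used to separate cases converge, possibly to infinity. In particular, write $\gamma=\lim\mu/b$. Once a rule is fixed, uniformity over $\mathcal G$ is checked along an arbitrary sequence of drifts. The set $S$ consists of $s$ indices and contains the support of $g$.

Four published results are used.

- **(P1)** For $t>0$, the map $x\mapsto1-\omega_t(\sqrt x)$ is log-concave on $[0,\infty)$ (Finner and Roters, 1997).
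- **(P2)** If $f$ is convex and $\xi$ is a standard Gaussian vector, then $x\mapsto\Phi^{-1}(\Pr\{f(\xi)\le x\})$ is concave (Ehrhard, 1983).
- **(P3)** A coordinatewise nondecreasing function and a coordinatewise nonincreasing function of independent variables have nonpositive covariance (Harris, 1960).
- **(P4)** Superpose independent point processes, of which the $i$th has one point with probability $q_i$ and is otherwise empty. The result is within $\sum q_i^2$, in total variation, of the Poisson process with the same intensity. This is the coupling bound of Le Cam (1960), applied to each summand.

We also use that $|\theta+Z|$ has monotone likelihood ratio (MLR) in $\theta\ge0$, and that $\|M\|\le\|M_{II}\|+\|M_{I^cI^c}\|$ for positive semidefinite $M$.

Direct calculation gives

$$\epsilon\Lambda_\nu(y)=e^{\nu(y-t_\nu)}+e^{-\nu(y+t_\nu)},\qquad e^{-\mu x}\le\frac{\Lambda(y-x)}{\Lambda(y)}\le2e^{-\mu x}\quad(0\le x\le y). \tag{A.1}$$

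The even and odd parts of $\phi(y-\mu)$ are $\Lambda\phi$ and $\Lambda\phi\tanh(\mu y)$. Hence, for a symmetric set $U$,

$$j_U:=\mathbb E(w1_U)(\mu+Z)=\int_U\pi\Lambda\tanh^2(\mu y)\,\phi\,dy=\mathbb E(w^21_U)(\mu+Z)+\epsilon^{-1}\mathbb E(w^21_U)(Z). \tag{A.2}$$

In particular $j\le\epsilon\sinh(\mu^2)$. Since $p+s\Lambda=s\Lambda/\pi$, every even $f\ge0$ satisfies

$$\mathbb E\sum_if(X_i)\le s\,\mathbb E(f/\pi)(\mu+Z);\qquad\text{thus}\quad\mathbb E\sum_i(w^21_U)(X_i)\le sj_U. \tag{A.3}$$

### A.1. *Proof of Lemma 3.1*

PROOF: (i) We have $M=ww'+\operatorname{diag}(\pi-w^2)$ and $0\le\pi-w^2\le1$. Therefore

$$\|w(X)\|^2\le\|M(X)\|\le\|w(X)\|^2+\max_i(\pi-w^2)(X_i). \tag{A.4}$$

By (A.2), $\mathbb E\|w(X)\|^2$ lies between $(1-\epsilon)sj$ and $sj$. For the last claim, take $k=(\lambda-\mu)/4$ in

$$j\le\omega_{\mu+k}(\mu)+\pi(\mu+k)\le e^{-k^2/2}+2e^{\mu k-(\lambda^2-\mu^2)/2}.$$

(ii) By (P1), $R_t(x)=xe^{-\psi(x)}$ with $\psi$ convex and increasing. The derivative $e^{-\psi}(1-x\psi')$ changes sign once and decreases while it is positive. This gives the stated shape.

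For large $\lambda$ we have $R_\lambda((\lambda-1)^2)>R_\lambda(\lambda^2)$, so $\nu_*\le\lambda$. Since $R_\lambda((\lambda-\sqrt\lambda)^2)\sim\lambda^2$, it follows that $R_\lambda(\nu_*^2)\sim\nu_*^2\sim\lambda^2$. The remaining claims follow from the first-order condition

$$2\{1-\omega_\lambda(\nu_*)\}=\nu_*\{\phi(\lambda-\nu_*)-\phi(\lambda+\nu_*)\}.$$

(iii) Write $t=t_\nu$, $d=d_\nu$, and $h=\{\nu(1+d_+)\}^{-1/2}$. Since $d_+=o(\nu)$, we have $\nu h\to\infty$ and $\bar\Phi(d\pm h)\sim\bar\Phi(d)$. By (A.1), $w_\nu\to1$ uniformly on $[t+h,\infty)$.

Negative $y$ contribute at most $\bar\Phi(\nu)=o(\bar\Phi(d))$ to $j(\nu)$ in absolute value. The interval $[0,t]$ contributes at most

$$2\int_{-\infty}^te^{\nu(y-t)}\phi(y-\nu)\,dy\le\frac{2\phi(d)}{\nu-d}=o(\bar\Phi(d)).$$

Thus $j(\nu)\sim\bar\Phi(d)$. By (A.3), the maximum in (A.4) has mean at most

$$\pi_\nu(t-h)+s\,\mathbb E\big[(1-w_\nu^2/\pi_\nu)(\nu+Z);\,|\nu+Z|>t-h\big]\le2e^{-\nu h}+o(s\bar\Phi(d)).$$

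This proves the bound on $sB(\nu)$.

If $\nu\ge\nu_*$, then part (ii) and $d=\lambda-\nu+(\lambda-\nu)^2/(2\nu)$ give $\bar\Phi(d)\sim\Phi(\nu-\lambda)\ge c/(\lambda\sqrt{\log\lambda})$. They also give $\nu h\ge\lambda^{1/3}$ eventually, so $e^{-\nu h}=o(j(\nu))$. *Q.E.D.*

### A.2. *Proof of Proposition 3.2*

PROOF: Any prior on $\mathcal G$ gives the posterior Rayleigh bound $r^2A^\star\le\mathbb E\|\mathbb E[gg'\mid Y]\|$.

*Step 1: a likelihood-ratio sum.* Suppose $b-\nu\to\infty$. Let $\Sigma$ be the sum of $p-s$ independent copies of $\Lambda_\nu(Z)$, with the largest term removed. We show that

$$\mathbb E\max\{1,p/\Sigma\}^2\to1. \tag{A.5}$$

Put $T=(\nu+b)/2$. Then $\mathbb E[\Lambda_\nu(Z);|Z|>T]=\omega_T(\nu)\to0$, while $\Lambda_\nu\le e^{T^2/2}=o(p)$ on $[-T,T]$. By the inequalities of Markov and Chebyshev, the average of $m\asymp p$ copies tends to one in probability, and the largest copy is $o_p(p)$. So $\Sigma/p\to1$ in probability.

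Split the terms into two halves. Then $\Sigma$ is at least the smaller of the two half-sums. The logarithm $L$ of a half-average is a convex function of a Gaussian vector and tends to zero in probability. Eventually $\Phi^{-1}(\Pr\{L\le1\})\ge0$ and $\Phi^{-1}(\Pr\{L\le-1\})\le-2$. By (P2), $\Pr(L\le-x)\le\bar\Phi(x)$ for all $x\ge1$. Every moment of $p/\Sigma$ is therefore bounded, and (A.5) follows.

*Step 2: the posterior matrix.* Let $k\in\{s-1,s\}$ with $k\ge1$. Let $v\in\{0,\pm1\}^{k+p-s}$ be uniform among vectors with $k$ nonzero entries, and denote its support by $J$. Observe $Y\sim N(\nu v,I)$.

Put $\Lambda_i=\Lambda_\nu(Y_i)$. The posterior of $J$ is proportional to $\prod_{i\in J}\Lambda_i$. Given $J$ and $Y$, the signs are independent with means $\tanh(\nu Y_i)$. Let $P_i$ and $P_{il}$ be the posterior probabilities of $i\in J$ and $\{i,l\}\subset J$.

Write $e_m$ for the elementary symmetric polynomials. Newton's inequality $e_{k-2}e_k\le e_{k-1}^2$, applied with coordinates $i$ and $l$ removed, has two consequences. First, $P_{il}\le P_iP_l$. Second, the ratio $Q_i=e_{k-1}(\Lambda_{-i})/e_k(\Lambda_{-i})$ is nonincreasing in every $\Lambda_l$.

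The posterior odds of $i\in J$ equal $\Lambda_iQ_i$. Form $\Sigma$ from the coordinates outside $J$. Then

$$\frac k{Q_i}=\mathbb E\Big[\sum_{l\notin J}\Lambda_l\,\Big|\,Y,\ i\in J\Big]\ge\sum_{l\ne i}\Lambda_l(1-P_l)\ge\mathbb E[\Sigma\mid Y]. \tag{A.6}$$

Let $\rho=\max\{1,\max_iQ_i/\epsilon\}$, so that $P_i\le\rho\,\pi_\nu(Y_i)$. The entries of $\mathbb E[vv'\mid Y]$ are bounded in absolute value by those of $\rho^2M_\nu(|Y|)$. Also $\|M_\nu(|Y|)\|=\|M_\nu(Y)\|$.

Both $\rho$ and this norm are symmetric functions of $|Y|$, so their joint law does not depend on $v$. Given $v$, the $|Y_i|$ are independent, $\rho$ is nonincreasing in them, and the norm is nondecreasing. Suppose $b-\nu\to\infty$. Then (A.5), (A.6), and Jensen's inequality give $\mathbb E\rho^2\to1$, and (P3) yields

$$\mathbb E\|\mathbb E[vv'\mid Y]\|\le\mathbb E\rho^2\;\mathbb E\|M_\nu(Y)\|\le\{1+o(1)\}sB(\nu). \tag{A.7}$$

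For $k=s-1$, the last step uses that a principal submatrix has no larger norm. Taking $k=s$ and $\nu=\mu$ proves (i).

*Step 3: the one-spike prior.* Let $\mu>\nu_*$. If $s=1$, then $K=1$, so assume $s\ge2$. Fix $g_1=\{r^2-(s-1)\nu_*^2\}^{1/2}\ge\nu_*$. Draw the other coordinates as in Step 2, with $k=s-1$ and $\nu=\nu_*$.

Put $\omega=\omega_\lambda(\nu_*)\to0$. The block bound, (A.7), and Lemma 3.1(iii) give

$$r^2A^\star\le g_1^2+\{1+o(1)\}s\nu_*^2\omega=r^2K+\nu_*^2\{\omega+o(s\omega)\}.$$

Now $r^2K\ge\nu_*^2\{1+(s-1)\omega\}$ and $r^2(1-K)\sim(s-1)\nu_*^2$. The remainder is negligible relative to both.

*Step 4: the ceiling $\Phi(\mu-\lambda)$.* This ceiling follows from (i) and Lemma 3.1(iii) if $b-\mu\to\infty$. It is trivial if $\mu-\lambda\to\infty$. Otherwise $\mu=\lambda+O(1)$. If then $s\to\infty$, we have $K\to0$ and Step 3 suffices.

It remains to treat bounded $s$, for which $\lambda=b+o(1)$. Use the flat prior, fix $\zeta>0$, and let $I=\{i:|Y_i|>b-2\zeta\}$. Since $\Pr\{\Sigma\ge\Lambda(b-\zeta)\}\to1$, (A.6) gives

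$$\max_{i\notin I}P_i\le s\Lambda(b-2\zeta)/\mathbb E[\Sigma\mid Y]\to0$$

in probability. For any unit-norm rule, the Cauchy–Schwarz inequality gives

$$\mathbb E(\delta_{I^c}'v_{I^c})^2\le s\,\mathbb E\max_{i\notin I}P_i\to0,\qquad\mathbb E(\delta_I'v_I)^2\le s\,\omega_{b-2\zeta}(\mu).$$

Hence $A^\star\le\Phi(\mu-\lambda+2\zeta)+o(1)$. Let $\zeta\downarrow0$. *Q.E.D.*

### A.3. *Proof of Theorem 4.1*

Four lemmas construct the attaining rules. For odd $f$, define the even function

$$G_f(\theta)=\mathbb E[2\theta f(\theta+Z)-f(\theta+Z)^2].$$

It is concave in $f$, and $G_f(0)\le0$. Because $r^2A(\beta,g)\ge2\beta'g-\|\beta\|^2$, applying $f$ to each coordinate gives

$$r^2\,\mathbb E_gA(f(Y),g)\ge\sum_iG_f(g_i)\ge pG_f(0)+\sum_{i\in S}G_f(g_i). \tag{A.8}$$

**LEMMA A.1—Pooling below the threshold:** *If $\limsup\mu/\lambda<1$, then $A^\star\ge\{1-o(1)\}j$.*

PROOF: *Case $\mu\to0$.* Take $f(y)=r^2y/(p+r^2)$ in the first inequality of (A.8). This gives $A^\star\ge r^2/(p+r^2)\sim\epsilon\sinh(\mu^2)\ge j$.

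*Case $\mu\to\mu_0\in(0,\infty)$.* The function $\psi(y)=e^{-\mu_0^2/2}\sinh(\mu_0y)/y$ increases to infinity on $y>0$. Let $f_k(y)=y\psi(|y|\wedge k)$.

As $k\to\infty$, $\theta\,\mathbb Ef_k(\theta+Z)\to\theta\sinh(\mu_0\theta)$ uniformly on compact sets. For $\theta,k\ge\Theta\ge1$, it is at least $\theta^2\psi(\Theta)/4$. The limit is convex in $\theta^2$, so it lies above its tangent $\ell(\theta^2)$ at $\mu_0^2$. Given $\zeta>0$, choose $\Theta$ and then $k$ so large that

$$\theta\,\mathbb Ef_k(\theta+Z)\ge\ell(\theta^2)-\zeta\qquad\text{for all }\theta.$$

Also $\mathbb Ef_k(Z)^2\le\sinh(\mu_0^2)$ and $\mathbb Ef_k(\theta+Z)^2\le C_k(1+\theta^2)$. With $f=\epsilon\mu_0f_k$, the right side of (A.8) is at least $s\epsilon\{\mu_0^2\sinh(\mu_0^2)-2\mu_0\zeta-o(1)\}$. Let $\zeta\downarrow0$.

*Case $\mu\to\infty$.* Fix $c_0\in(0,1/4)$ with $(1+3c_0)\mu\le t_\mu$ eventually. For $y\ge0$ we have $\Lambda^2\phi\asymp e^{\mu^2}\phi(y-2\mu)$. Integrating (A.2) over the unit interval starting at $(1+2c_0)\mu$ gives

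$$j\ge c\,\epsilon e^{\mu^2}\phi((1-2c_0)\mu).$$

Hence $\epsilon=o(j)$, and the set $\{|y|<(1+c_0)\mu\}$ contributes $o(j)$ to $j$.

For later use we allow an upper truncation. Let $U=\{(1+c_0)\mu\le|y|\le\tau\}$, where $\tau\le\infty$ is any sequence with $j_U\asymp j$. Put $f=\mu w1_U$. We claim that some affine function $\ell$ satisfies

$$s\ell(\mu^2)+pG_f(0)\ge r^2j_U,\qquad G_f(\theta)\ge\ell(\theta^2)_+-o(\mu^2j)\quad\text{uniformly on }0\le\theta\le\tau\wedge\mu^2. \tag{A.9}$$

Let $u=(2w-w^2)1_{U\cap(0,\infty)}$ and $\Gamma(\theta)=\mathbb Eu(\theta+Z)$. Then $\Gamma(\mu)=O(j)$. For $\theta\ge0$, negative $y$ reduce $G_f(\theta)$ by at most $(2\theta\mu+\mu^2)e^{-\theta^2/2}\epsilon=o(\mu^2j)$. Positive $y$ contribute at least $\{\mu^2-2\mu(\mu-\theta)_+\}\Gamma(\theta)$. The support of $u$ gives $\Gamma(\mu-x)\le e^{-c_0\mu x}\Gamma(\mu)$ for $x\ge0$. Thus

$$G_f(\theta)\ge\mu^2\Gamma(\theta)-o(\mu^2j)\qquad\text{uniformly in }\theta\ge0. \tag{A.10}$$

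By (A.2), $sG_f(\mu)+pG_f(0)=r^2j_U$. Also $G_f(\mu)\le\mu^2\Gamma(\mu)$, so $\Gamma(\mu)\ge j_U\ge\epsilon$ eventually.

Let $\kappa=\Gamma'(\mu)/\Gamma(\mu)\ge c_0\mu$. Jensen's inequality gives

$$\Gamma(\mu+x)\ge\Gamma(\mu)e^{\kappa x-x^2/2}.$$

Taking $x=\mu$ and using $\Gamma(2\mu)\le2\epsilon\cosh(2\mu^2)$ shows that $\kappa\le3\mu$. Set

$$\ell(\theta^2)=\mu^2\Gamma(\mu)\{1+\kappa(\theta^2-\mu^2)/(2\mu)\}.$$

The first part of (A.9) now holds. For the second, write $\theta=\mu+x$ and use (A.10) on three ranges.

- If $x\le-2/\kappa$, then $\ell(\theta^2)\le0$.
- If $-2/\kappa\le x\le\mu^{-1/2}$, the factor in braces is $1+\kappa x+o(1)\le e^{\kappa x-x^2/2}+o(1)$.
- If $x>\mu^{-1/2}$ and $\theta\le\tau$, note that $u$ is nondecreasing on $(-\infty,\tau]$. So $\mathbb E[u(\theta+Z)\mid\theta+Z\le\tau]$ is nondecreasing in $\theta$, and $\Gamma(\theta)\ge\Gamma(\mu+\mu^{-1/2})/2\ge\Gamma(\mu)e^{c_0\sqrt\mu}/4$. For $\theta\le\mu^2$, the factor in braces is only $O(\mu^4)$.

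This proves (A.9).

Now take $\tau=\infty$, so that $j_U\sim j$. To cover $\theta>\mu^2$, let $f_2(y)=\mu^4j\,y1\{|y|>\mu^2/2\}$. Lemma 3.1(i) gives $\mu^4j\le1$ eventually, and hence

$$G_{f_2}(\theta)\ge\mu^4j\,\mathbb E[\theta^2-Z^2;\,|\theta+Z|>\mu^2/2].$$

The integrand is negative only if $|Z|>\mu^2/4$, so $G_{f_2}\ge-o(j)$ uniformly. For $\theta\ge\mu^2$, we have $G_{f_2}(\theta)/\mu\ge\mu^3j\theta^2/2\ge\ell(\theta^2)$. Finally, $p|G_{f_2}(0)|=o(sj)$ because $j\le\epsilon e^{\mu^2}$.

Apply (A.8) to $(1-1/\mu)f+f_2/\mu$. Concavity of $G$, (A.9), and (A.10) give the lower bound $\{1-o(1)\}r^2j$. *Q.E.D.*

**LEMMA A.2—Hard thresholding near and above the threshold:** *Let $\liminf\mu/\lambda\ge1$. Put $m=j$ if $\mu\le\nu_*$, and $m=\mathcal F$ otherwise. Then $A^\star\ge\{1-o(1)\}m$. If $\mu/\lambda\to\infty$ and $s\ge2$, then also $1-A^\star\le\{1+o(1)\}(1-K)$.*

PROOF: Let $\nu=\mu\wedge\nu_*$, $t=t_\nu\ge\lambda$, and $d=d_\nu=o(\lambda)$. Take $f(y)=y1\{|y|>t\}$. If $\mu>\nu_*$, then $K\ge\omega_\lambda(\nu_*)$. So in both cases Lemma 3.1(iii) gives $m\ge\{1-o(1)\}\bar\Phi(d)$.

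Since $\phi(t)=\epsilon\phi(d)/2$, we have $p|G_f(0)|\le Cs\lambda\phi(d)=o(r^2m)$. Next, for $\theta\ge0$,

$$0\le\theta^2\omega_t(\theta)-G_f(\theta)=\mathbb E[Z^2;|\theta+Z|>t]\le C\{1+(t-\theta)_+^2\}\omega_t(\theta).$$

Fix a small $\zeta>0$. The right side is eventually at most $C\zeta^2\theta^2\omega_t(\theta)$ if $\theta\ge(1-\zeta)t$, and at most $Ct^2\bar\Phi(\zeta t)=o(m)$ otherwise. Thus (A.8) gives $A^\star\ge\{1-o(1)\}\Omega_t-o(m)$, where

$$\Omega_t=r^{-2}\min\Big\{\sum_{i\le s}\theta_i^2\omega_t(\theta_i):\ \theta_i\ge0,\ \sum_{i\le s}\theta_i^2=r^2\Big\}.$$

Suppose $\mu\le\nu_*$. By MLR, $R_t/R_\lambda$ is nondecreasing, so the mode of $R_t$ is at least $\mu^2$. By Lemma 3.1(ii), $R_t$ lies below its tangent at $\mu^2$. Hence $\Omega_t=\omega_t(\mu)\sim j$.

Suppose $\mu>\nu_*$. Then $t-\lambda=O(\lambda^{-1}\log\lambda)$, so $\omega_t\ge\{1-o(1)\}\omega_\lambda-\lambda^{-2}$ uniformly. As $\lambda^{-2}=o(m)$, it suffices to bound $\Omega_\lambda$. The derivative of $\theta^2\omega_\lambda(\theta)$ with respect to $\theta^2$ is

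$$\Psi(\theta)=\omega_\lambda(\theta)+\theta\{\phi(\lambda-\theta)-\phi(\lambda+\theta)\}/2,$$

which is strictly increasing on $[0,\lambda]$. At a minimizer, all coordinates in $[0,\lambda]$ are therefore equal.

If all $s$ coordinates are equal, then $\Omega_\lambda\ge\Phi(\mu-\lambda)$. Otherwise $s\ge2$ and some coordinate exceeds $\lambda$. Let $\lambda+x$ be the smallest such coordinate. If $x\to\infty$, then

$$r^2\Omega_\lambda\ge\{1-o(1)\}\Big\{r^2-\sum_{\theta_i\le\lambda}R_\lambda(\theta_i^2)\Big\}\ge\{1-o(1)\}r^2K.$$

If $x$ is bounded, optimality requires $\Psi(\theta_i)\ge\Psi(\lambda+x)\sim\lambda\phi(x)/2$ for every $i$. This forces $|\theta_i-\lambda|\le x+o(1)$. Hence $\mu\sim\lambda$ and $K=1/s+o(1)$, while

$$\Omega_\lambda\ge\{\Phi(x)+(s-1)\Phi(-x)\}/s-o(1).$$

The leading term is at least $1/s$ and is bounded away from zero. So again $\Omega_\lambda\ge\{1-o(1)\}K$.

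For the last assertion, (A.8) bounds $r^2(1-\mathbb E_gA)$ by $\sum_{i\in S}\{R_t(g_i^2)+1\}+Cs\lambda$. The largest $|g_i|$ is at least $\mu\gg\lambda$, so its value of $R_t$ tends to zero. Also $\sup R_t\sim\lambda^2$, as in Lemma 3.1(ii). The bound is therefore at most $\{1+o(1)\}(s-1)\lambda^2\sim r^2(1-K)$. *Q.E.D.*

The other two lemmas need some facts about extremes. Put $a=\epsilon\Lambda(b)$, $D=\mathbb E\Lambda(Z^*)$, and $\pi^*=\max_i\pi(X_i)$. Define $b_k$ by $\omega_{b_k}(0)=k/p$. For fixed $k$, we have $b_k=b-\{\log k+o(1)\}/b$ and $2\phi(b_k)\sim kb/p$.

Summing over the index of the maximum gives $\epsilon D\ge H(1-1/p)^{p-1}$. A union bound gives $\mathbb E\{\epsilon\Lambda(Z^*)-a\}_+\le H-a$. The overshoot of $|Z|$ above $b$ is stochastically smaller than an exponential variable with rate $b$. Together with (A.1), these facts yield

$$H/e\le\epsilon D\le H,\qquad a\le H,\qquad H\le ab/(b-\mu)\quad\text{if }\mu<b. \tag{A.11}$$

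Each $|X_l|$ is stochastically at least $|Z|$. Summing again over the index of the maximum, for $x\ge0$,

$$\mathbb E(\pi^*-\epsilon x)_+\le p\int(\pi-\epsilon x)_+(1+\epsilon\Lambda)\{1-\omega_{|y|}(0)\}^{p-1}\phi\,dy\le\epsilon\,\mathbb E\{\Lambda(Z^*)-x\}_+. \tag{A.12}$$

Finally, suppose $1/2<\gamma\le1$. Then (A.1) and $\phi(b_k-x)\le\phi(b_k)e^{b_kx}$ give, for each fixed $k$ and all large $p$,

$$s\epsilon\int_{|y|\le b_k}\Lambda^2\phi\,dy\le C_\gamma k\{\epsilon\Lambda(b_k)\}^2. \tag{A.13}$$

**LEMMA A.3—Pooling against selection:** *If $H\to0$, then $pA^\star\sim pB\sim F$. If also $\gamma=0$, then $F\sim\max\{1+s\sinh(\mu^2),\Lambda(b)\}$.*

PROOF: Here $b-\mu\to\infty$ and $a\to0$. By Proposition 3.2(i), the first claim follows once we show that $pB\le\{1+o(1)\}F$ and $pA^\star\ge\{1-o(1)\}F$.

*Step 1: the quantity $F$.* We have $\max\{D,1+sV\}\le F\le D+1+sV$ and $H\le e\epsilon F$. Also $D\ge\Lambda(b)/e\to\infty$ whenever $\mu b\to\infty$.

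If $\gamma>1/2$, (A.13) gives $\epsilon sV=O(a^2)=o(H)$, so $F\sim D$.

If $\gamma=0$, then $\Lambda(Z^*)/\Lambda(b)\to1$ in probability. The convergence holds in mean because $H\sim a$. The probability density proportional to $\sinh^2(\mu y)\phi(y)$ has second moment at most $3+4\mu^2$. It thus gives mass $o(1)$ to $\{|y|\ge cb\}$ for every $c>0$. So $V\sim\sinh(\mu^2)$, which proves the second claim.

*Step 2: the bound on $B$ when $\gamma>1/2$.* Let $I=\{i:|X_i|>b\}$ and $w=w(X)$. Then

$$\|M\|\le\pi^*+\|w_{I^c}\|^2+2\|w_I\|\|w_{I^c}\|+\sum_{i\ne l\in I}|w_iw_l|.$$

By (A.3), $\mathbb E\|w_{I^c}\|^2\le\epsilon sV=o(H)$ and $\mathbb E\|w_I\|^2\le\mathbb E\sum_I|w_i|\le H$. By independence, the last sum has mean at most $H^2$. With (A.12), we obtain $sB\le\epsilon D+o(H)$.

*Step 3: the bound on $B$ when $\gamma\le1/2$.* Fix $\zeta>0$. Let $U_1=\{|y|>b\}$ and $U_2=\{|y|\le b:\Lambda(y)>1+\zeta F\}$. We first show that $sj_{U_1\cup U_2}=o(\epsilon F)$.

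Splitting $U_1$ at $b+k/b$ gives $sj_{U_1}\le H(ae^k+e^{-k(b-\mu)/b})$ for every $k>0$. Hence $sj_{U_1}=o(H)$.

On $U_2$, the bound $F\ge1$ gives $\mu|y|\ge\log(1+\zeta)$, and $F\ge\Lambda(b)/e$ gives $|y|\ge b-C_\zeta/\mu$. If $\gamma>0$, then $\Pr(Z\in U_2)=O(1/p)$ and $sj_{U_2}=O(a^2)=o(H)$. If $\gamma=0$, the two inequalities give $|y|\ge c_\zeta b$, and Step 1 yields $sj_{U_2}=o(\epsilon sV)$.

Let $I=\{i:X_i\in U_1\cup U_2\}$. Then $\mathbb E\|w_I\|^2=o(\epsilon F)$ by (A.3). The sum $\|w_{I^c}\|^2$ has independent terms bounded by $a^2$, and its mean is at most $\epsilon sV$. Therefore

$$\mathbb E(\|w_{I^c}\|^2-\epsilon sV)_+\le a(\epsilon sV)^{1/2}=o(\epsilon F).$$

Now take expectations in

$$\|M\|\le\max\big\{\pi^*+\|w_I\|^2,\ \epsilon(1+\zeta F)+\|w_{I^c}\|^2\big\}+\|w_I\|\|w_{I^c}\|.$$

Using (A.12) with $x=1+sV$ gives $sB\le\{1+\zeta+o(1)\}\epsilon F$. Let $\zeta\downarrow0$.

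*Step 4: selecting one coordinate.* Let $\hat\imath$ maximize $|Y_i|$, and let $\tau\ge0$. By MLR, the probabilities $\Pr_g(\hat\imath=i,|Y_i|>\tau)$ are ordered like the $|g_i|$. Chebyshev's sum inequality gives

$$\mathbb E_g[g_{\hat\imath}^2/r^2;\,|Y_{\hat\imath}|>\tau]\ge s^{-1}\Pr\nolimits_g(\hat\imath\in S,\ |Y_{\hat\imath}|>\tau). \tag{A.14}$$

By (P1), $\Pr_g(\max_S|Y_i|\le y)\le\{1-\omega_y(\mu)\}^s$ for all $y>0$. The right side of (A.14) is thus smallest at a flat drift, where it equals

$$\int_{|y|>\tau}\Lambda\,\{1-\omega_{|y|}(0)\}^{p-s}\{1-\omega_{|y|}(\mu)\}^{s-1}\phi\,dy.$$

On $|y|\ge b_k$, the second factor in braces tends to one after being raised to the power $s-1$, because $s\omega_{b_k}(\mu)\le H+ka\to0$. Also $\mathbb E[\Lambda(Z^*);Z^*<b_k]\le\Lambda(b)e^{-k}$ for $k\ge1$. Letting $k\to\infty$ gives, uniformly in $g$ and $\tau$,

$$p\,\mathbb E_g[g_{\hat\imath}^2/r^2;\,|Y_{\hat\imath}|>\tau]\ge\mathbb E[\Lambda(Z^*);Z^*>\tau]-o(D). \tag{A.15}$$

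With $\tau=0$, this gives $pA^\star\ge\{1-o(1)\}D$ and settles the case $\gamma>1/2$.

*Step 5: pooling.* Let $\gamma\le1/2$. Eventually $a\le1$, which implies $b\le t_\mu$ and hence $\lambda^2\ge\{3-o(1)\}\mu^2$. Lemma A.1 and $j\ge\epsilon V/(1+a)$ give $pA^\star\ge\{1-o(1)\}sV$.

Suppose $sV$ is bounded. Then either $D\to\infty$, or else $\mu\to0$ and $sV\sim r^2$. In the second case, Fatou's lemma gives

$$p\,\mathbb E_gA(Y,g)=\mathbb E_g[(Y'g/r)^2\,p/\|Y\|^2]\ge1+r^2-o(1).$$

In all cases, therefore, $pA^\star\ge\{1-o(1)\}\max\{D,1+sV\}$. By Step 1, this finishes the proof unless $0<\gamma\le1/2$ and $sV\asymp D$.

*Step 6: switching between the two rules.* In that remaining case, $sV\asymp\Lambda(b)\to\infty$. Define $\tau>0$ by $\Lambda(\tau)=sV$. Then $\tau=b+O(1/b)$, so $\Pr(Z^*\le\tau)\ge c$.

Take $U$ and $f$ as in (A.9). We have $j\le\epsilon V+H/s=O(\epsilon V)$. The set $\{\tau<|y|\le b\}$ contributes $O(a^2/s)=o(\epsilon V)$ to $j$. Hence $j_U\ge\{1-o(1)\}\epsilon V$, and (A.9) applies.

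Use the score $f(Y)$ on the event $E=\{\max_i|Y_i|\le\tau\}$, and select coordinate $\hat\imath$ otherwise.

If $\Pr_g(\max_S|Y_i|>\tau)$ stays away from zero, (A.14) gives attainment at least $c/s$. This exceeds $F/p$ eventually, because $\epsilon F\asymp H\to0$.

If that probability tends to zero, then $\Pr_g(|Y_i|\le\tau)\to1$ uniformly in $i$. Moreover $\max_i|g_i|\le\tau\le\mu^2$ and $\Pr_g(E)\ge\Pr(Z^*\le\tau)-o(1)$. Independence, (A.9), and $p|G_f(0)|\le r^2j$ give

$$r^2\,\mathbb E_g[A(f(Y),g);E]\ge\Pr\nolimits_g(E)\sum_i\frac{G_f(g_i)}{\Pr_g(|Y_i|\le\tau)}\ge\{\Pr(Z^*\le\tau)-o(1)\}r^2\epsilon V.$$

Adding (A.15), $p$ times the attainment is at least $\mathbb E\max\{sV,\Lambda(Z^*)\}-o(F)\sim F$. *Q.E.D.*

**LEMMA A.4—The Poisson window:** *If $\liminf H>0$, $sj=O(1)$, and $\gamma<1$, then $sA^\star\ge sB-o(1)$.*

PROOF: *Step 1: reduction to the largest coordinates.* By (A.11), $a\asymp H$. Let $a_0=\lim a\in(0,\infty]$. Since $\Lambda(b)=a/\epsilon\to\infty$, we have $\mu b\to\infty$ and $\epsilon\Lambda(b_k)\to a_0k^{-\gamma}$.

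By (A.2), $sj\ge p\,\mathbb Ew(Z)^2=\int_0^pw(b_k)^2dk$. Fatou's lemma then forces $a_0<\infty$ and $\gamma>1/2$. Thus $H\asymp1$ and $s=p^{(1-\gamma)^2+o(1)}$.

Fix $k\ge1$ and put $T=b_k$. Let $I$ index the observations whose absolute value exceeds $T$. The block bound, (A.3), and (A.13) give, eventually,

$$sB\le\mathbb E\|M(X_I)\|+C(k^{-\gamma}+k^{1-2\gamma}), \tag{A.16}$$

where $C$ does not depend on $k$.

Let $\delta$ be supported on $I$, with the signs of $Y$, and with absolute values given by the unit Perron vector of $M(|Y_I|)$. Set $\delta=0$ if $I$ is empty. The entries of this matrix lie in $[c_k,1]$ for some $c_k>0$. Hence $|\delta_i|\ge c_k|I|^{-1/2}$ on $I$.

Fix $\zeta\in(0,1/2)$. We have $s\omega_T((1-\zeta)\mu)\to0$ and $s\bar\Phi(T)\to0$. So with probability tending to one, each $i\in I$ with $g_i\ne0$ satisfies $|g_i|\ge(1-\zeta)\mu$ and $g_iY_i>0$. On that event,

$$sA(\delta,g)\ge\max\{c_k^2W^2/|I|,\ (1-\zeta)^2\Xi\},\qquad W=\sum_{i\in I}\frac{|g_i|}\mu,\qquad\Xi=\Big(\sum_{i\in I,\,g_i\ne0}|\delta_i|\Big)^2.$$

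Suppose $\mathbb E_gW\to\infty$. Then $W\to\infty$ in probability. This is immediate if $\max_i|g_i|/\mu\to\infty$, and otherwise it follows from Chebyshev's inequality. Since $|I|\le2W+O_p(1)$, we get $s\,\mathbb E_gA\to\infty$, whereas $sB=O(1)$. We may therefore assume that $\mathbb E_gW=O(1)$.

*Step 2: comparison with a flat drift.* Fix $\bar\gamma\in(\gamma,1)$. The bound on $\mathbb E_gW$ implies $\max_i|g_i|=O(b)$ and $\sum_S\omega_T(g_i)=O(1)$. It also implies that at most $p^{(1-\bar\gamma)^2+o(1)}$ of the $|g_i|$ exceed $\bar\gamma b$. The squares of those coordinates sum to $o(s)$.

Call $i$ moderate if $1\le|g_i|\le\bar\gamma b$. For $y\ge T$, the map $x\mapsto\phi(y-\sqrt x)$ is convex on $[1,\bar\gamma^2b^2]$, because its second derivative has the sign of $(y-\sqrt x)^2-y/\sqrt x$. Replace the other amplitudes in $S$ by one and apply Jensen's inequality. For some $\mu'\le\mu$ with $\mu'^2=\mu^2-o(1)$, this gives

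$$\sum_{i\text{ moderate}}\phi(y-|g_i|)\ge s\phi(y-\mu')-s\phi(y-1),\qquad y\ge T.$$

The right side differs from $2s\Lambda\phi$ by $o(1)$ in $L^1(T,\infty)$.

Consider the two point processes formed by the values $|Y_i|$, $i\in I$, one for zero and one for nonzero coordinates of $g$. Apply (P4) to the zero coordinates and to the moderate ones. Up to $o(1)$ in total variation, the pair has the law of $(\Pi_0,\Pi_1+\Pi_2)$, where the three processes are independent. Here $\Pi_0$ and $\Pi_1$ are Poisson on $(T,\infty)$ with intensities $2p\phi$ and $2s\Lambda\phi$. The process $\Pi_2$ collects the surplus intensity and the remaining nonzero coordinates.

All point counts have bounded second moments, and both $\Xi$ and $\|M\|$ are at most the number of points. The approximation therefore changes their means by $o(1)$. For the flat drift, the same representation holds with $\Pi_2$ empty.

Condition on $\Pi_0+\Pi_1$ and on $\Pi_2$. This fixes the weights $|\delta_i|$. Each point $y$ of $\Pi_0+\Pi_1$ belongs to $\Pi_1$ independently, with probability $\pi(y)\ge w(y)$. Each point of $\Pi_2$ enters $\Xi$ with probability one. The second-moment matrix of these indicators thus dominates $M(\Pi_0+\Pi_1+\Pi_2)$ entrywise. Since the weights are nonnegative,

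$$\mathbb E[\Xi\mid\Pi_0+\Pi_1,\Pi_2]\ge\|M(\Pi_0+\Pi_1+\Pi_2)\|\ge\|M(\Pi_0+\Pi_1)\|.$$

Hence $s\,\mathbb E_gA\ge(1-\zeta)^2\,\mathbb E\|M(X_I)\|-o(1)$. Use (A.16), and let $\zeta\downarrow0$ and $k\to\infty$. *Q.E.D.*

PROOF OF THEOREM 4.1: For $\mu>\nu_*$, combine Proposition 3.2(ii) with Lemma A.2.

Let $\mu\le\nu_*$. Then $b-\mu\to\infty$, so $A^\star\le\{1+o(1)\}B$. Lemmas A.1 and A.2 give $A^\star\ge\{1-o(1)\}j$. If $H\to0$, Lemma A.3 gives $A^\star\sim B$.

Suppose instead that $\liminf H>0$. For $\zeta\in(0,1)$,

$$H\le s\Pr\{\pi(\mu+Z)>\zeta\}+\zeta/(1-\zeta).$$

Taking $\zeta$ small shows that $sB\ge\mathbb E\pi^*$ is bounded away from zero. If $sj\to\infty$, then $B\sim j$ by Lemma 3.1(i). If $\gamma=1$, then $\mu\sim\lambda$, and $B\sim j$ by Lemma 3.1(iii). Lemma A.4 covers the remaining case. This proves $A^\star\sim\mathcal F$.

Let $s\ge2$. The regret claim follows from what has been shown unless $\mathcal F\to1$. For $\mu\le\nu_*$, Lemma 3.1 gives $B\le1/2+o(1)$. So $\mathcal F\to1$ requires $\mu>\nu_*$ and $K\to1$, that is, $\mu/\lambda\to\infty$. Then $\mathcal F=K$ eventually, and the last assertions of Proposition 3.2 and Lemma A.2 apply. *Q.E.D.*

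### A.4. *Proofs of Corollaries 4.2–4.4*

PROOF: For Corollary 4.3(i), (A.4), (A.11), and (A.12) give $B\le j+\min\{H,1\}/s$. Conversely, $B\ge(1-\epsilon)j$. If $H\to0$, Lemma A.3 gives $sB\ge cH$. If $\liminf H>0$, the proof of Theorem 4.1 gives $sB\ge c$. Parts (ii) and (iii) follow from the theorem, Lemma 3.1(i), and Lemma A.3.

For Corollary 4.2, note that $2\eta\sim\lambda^2/\mu^2$. If $\limsup\eta<1/2$, then $\mathcal F=K$ eventually, and $1-K\sim(1-1/s)\lambda^2/\mu^2$. If $\liminf\eta>1/2$, both terms in Corollary 4.3(i) tend to zero.

For Corollary 4.4, we have $\gamma=0$ and $H\sim a\le\epsilon e^{zb/\sqrt s}$. This is $p^{-1+o(1)}$ for $s\le\log p$ and $O(\epsilon)$ otherwise. Lemma A.3 therefore gives

$$pA^\star\sim\max\{1+s\sinh(\mu^2),\Lambda(b)\}.$$

If $\mu\to0$, then $s\sinh(\mu^2)\sim z^2$. Otherwise $\Lambda(b)\to\infty$ and dominates. Since $\Lambda(b)\sim\Lambda(\sqrt{2\log p})$, (4.1) follows.

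With $x=\Phi^{-1}(1-\alpha/2)$, the derivative

$$h_\alpha'(q)=\frac{\phi(x-\sqrt q)-\phi(x+\sqrt q)}{2\sqrt q}$$

extends to a positive continuous function on $[0,\infty)$. Hence $h_\alpha(q)-\alpha\asymp q$ on bounded sets, and $\mathcal V-\alpha\asymp A^\star$.

Finally, let $c_p=p+O(\sqrt p)$ be the $\chi_p^2$ critical value, and let $f_{p+2}$ be the $\chi_{p+2}^2$ density. The Poisson mixture representation of the noncentral chi-square law gives

$$\Pr\{\chi_p^2(q^\star)>c_p\}-\alpha\ge(1-e^{-q^\star/2})\{\Pr(\chi_{p+2}^2>c_p)-\alpha\}=2(1-e^{-q^\star/2})f_{p+2}(c_p).$$

By Stirling's formula, the right side is of order $p^{-1/2}$. *Q.E.D.*
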